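# Unconditional Limitations on Subquadratic Alternatives to Transformers, Even with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Alman and Yu showed that one attention head can tell whether $n$ documents contain a very similar or very dissimilar pair. They also showed that no truly subquadratic algorithm can do so, assuming the Strong Exponential Time Hypothesis. Refutations of that hypothesis have since been announced.

We prove a separation that uses no conjecture and holds even when the subquadratic model reasons at length before answering. It covers multi-layer combinations of sparse attention, hashing attention, linear attention and Mamba-style layers, with arbitrary weights and MLPs. The models may compute $n^{o(1)}$ global sums exactly, and must tolerate rounding in their other long sums. To solve document similarity in dimension $O(\log n)$, such a model needs either $n^{2-\varepsilon}$ work or $n^{1-o(1)}$ tokens of reasoning. Without exact global sums, this holds even if an all-powerful untrusted helper supplies the reasoning, and the threshold is then sharp. We also show that polynomial preprocessing by such a model cannot produce a cache that answers similarity queries with $n^{1-\varepsilon}$ reads.

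## 1 Introduction

An attention head maps a sequence $X$ of $n$ token embeddings to
$$\mathrm{softmax}(XQK^\top X^\top)XV.$$
It scores every pair of tokens, so direct evaluation takes quadratic time. Two families of methods try to avoid this cost. The first approximates attention by sparse, hashed or low-rank computations, as in Longformer, Reformer and Performer. The second replaces it by a different mechanism, as in Mamba.

Alman and Yu (2025) gave one argument against both families. A transformer solves document similarity, while the Strong Exponential Time Hypothesis ($\mathsf{SETH}$) implies that this task needs essentially quadratic time. In October 2026, OpenAI and Anthropic independently announced that $\mathsf{SETH}$ is false (see Chukhin, 2026). The argument still works under the Orthogonal Vectors Conjecture, but $\mathsf{SETH}$ was a principal reason to believe that conjecture.

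It is natural to turn to unconditional lower bounds for shallow circuits, since a model has few layers. However, a language model need not answer after one forward pass. With a chain of thought it becomes a computation of polynomial depth, and an efficient model can afford more tokens than a transformer can. It may inspect documents, choose hash functions to suit them, and search again. Indeed, recurrent models with retrieval and a long enough chain of thought can run any polynomial-time algorithm (Wen et al., 2025).

In this paper, we prove that reasoning does not remove the quadratic barrier until the reasoning is almost as long as the input.

### 1.1 Document Similarity

**Embedding and similarity.** As in Alman and Yu (2025), a document is a bag-of-words vector in $\{0,1\}^\ell$, and documents are compared by cosine similarity.

**Problem statement.** Given $n$ documents, we consider three tasks.

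1. Orthogonal Vectors ($\mathsf{OV}$): decide whether two documents share no word.
2. $\gamma$-$\mathsf{LSD}$: find a pair whose similarity is within a factor $\gamma$ of the minimum.
3. $\gamma$-$\mathsf{MSD}$: find a pair whose similarity is within a factor $\gamma$ of the maximum.

Our lower bounds hold for an easier task, which is to distinguish random documents from random documents with one planted pair.

### 1.2 Main Results

We study a class of models that we call *reasoners* (Section 2.1). A reasoner has five resources:

- its *work* $s$, the total number of computational units used for the prompt and all generated tokens;
- its *depth* $L$, proportional to the number of layers;
- its *width* $w$, in bits;
- its *length* $R$, the number of bits of text it produces;
- its *pooling* $P$, one plus the number of bits of exact global sums it computes.

Units apply arbitrary functions and communicate through addresses that they compute. Sums other than the pooled ones may be rounded with relative error $1/w$. We call a reasoner *compact* if $w^L\le n^{o(1)}$ and $P\le n^{o(1)}$. For example, polylogarithmic width allows $o(\log n/\log\log n)$ layers.

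**Main results: limitations of subquadratic alternatives.**

**Theorem 1.1** (Theorem 3.1 and Corollary 3.7). *For every $\varepsilon>0$ and $\gamma\ge1$ there is a $c$ such that, for $\ell=c\log n$, every compact reasoner solving $\mathsf{OV}$, $\gamma$-$\mathsf{LSD}$ or $\gamma$-$\mathsf{MSD}$ has*
$$s\ge n^{2-\varepsilon}\qquad\text{or}\qquad R\ge n^{1-o(1)}.$$

The work bound does not deteriorate as $R$ grows. A model that generates $n^{0.99}$ tokens obeys the same bound as one that answers immediately. The generated tokens may even use full attention, as long as their work is counted.

The difficulty is not in discovering a good chain of thought. Without pooling, no short argument can convince the model that the pair is absent.

**Theorem 1.2** (Theorem 3.2 and Corollary 3.7). *For reasoners without pooling, the same bound holds for detecting the pair even in conversation with a computationally unbounded, untrusted helper. Here $R$ is the length of the conversation.*

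One might instead pay for full attention on the prompt, hoping to obtain a cache that later tokens can search quickly. This also fails.

**Theorem 1.3** (Theorem 3.3 and Corollary 3.7). *For every $C\ge1$, $\varepsilon>0$ and $\gamma\ge1$ there is a $c$ such that the following holds for $\ell=c\log n$. Suppose a compact reasoner with work $n^C$ and length $n^{1-\varepsilon}$ processes the documents, and a query document then arrives. Any algorithm that decides whether the query is orthogonal to some document, or approximates its maximum similarity within a factor $\gamma$, must read at least $n^{1-\varepsilon}$ of the reasoner's final states.*

This is a cell-probe lower bound. The construction of the cache is restricted, but the query algorithm is arbitrary.

**Main results: representational strength.** Both thresholds are essentially optimal.

**Theorem 1.4** (Theorems 4.1 and 4.2). *One attention head detects the pair with work $O(n^2)$ and no reasoning. With an untrusted helper, work $O(n)$ and length $O(n\log^2n)$ suffice.*

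Our bounds do not apply to all subquadratic algorithms, which would prove the Orthogonal Vectors Conjecture. We make no claim about models that depend on exact prefix sums, exact sorting ranks, FFT convolutions or general matrix recurrences.

**Proof idea.** We plant the pair without changing any bit of the text. This takes three steps.

1. We simplify the networks for all $2^R$ possible texts at once. Outside a set of about $R$ documents, each intermediate value is then sensitive to very few documents.
2. We show that the effects of editing two documents rarely meet, even when the new documents are correlated. Effects that do not meet simply add.
3. An exact sum can notice every edit. We therefore *repair* each edit by changing about $P$ other documents, and show that the repaired inputs account for almost all of the planted distribution.

### 1.3 Related Work

**Efficient attention and chain of thought.** Sanford et al. (2024) prove limitations of kernel attention and fixed sparse masks. Liu et al. (2025) show that hashing attention solves the task behind those bounds and can simulate low-rank attention. Ding (2026) studies average-case lower bounds for sparse attention. Wen et al. (2025) show that chain of thought cannot overcome the memory limit of a purely recurrent model. Our models have no such limit. Amiri et al. (2025) use restrictions to bound the length of reasoning in hard-attention transformers, for tasks such as parity. Our task needs no reasoning at quadratic work, so we must bound work and length together.

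**Unconditional bounds for Orthogonal Vectors.** Near-quadratic bounds are known for formulas and branching programs (Kane and Williams, 2019). Choudhury et al. (2026) prove them for monotone circuits, and for constant-depth circuits in dimension $n^\varepsilon$. Chukhin (2026) reaches polylogarithmic dimension at every constant depth. Reasoners lie outside these models: they can have sequential depth close to $n$, and pooling lets them compute parity and majority.

Tracing the effect of a planted structure through a circuit is the method of Rossman (2008). Beame (1990) proved earlier bounds for small cliques on parallel machines. Our first step rests on the multi-switching lemma of Håstad (2014). Our third is inspired by the cut-and-paste arguments of Bar-Yossef et al. (2004).

**Hardness of similarity search.** Hypercontractivity gives tight bounds for hashing-based search (Andoni et al., 2017). Panigrahy et al. (2010) compare the cells changed by an update with those read by a query, for dynamic data structures of low contention. Theorem 1.3 uses the same comparison. General static cell-probe lower bounds for these problems are only about logarithmic.

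## 2 Preliminaries

**Notation.** Logarithms are base two. We write $K$ for a quantity $w^{O(L)}$, with an absolute constant in the exponent.

### 2.1 The Reasoner Architecture

**Definition 2.1 (network).** A network has $s\ge n$ units, each with a $w$-bit state, where $w\ge\log(sL)$. Unit $i\le n$ starts with document $i$, and the other units start with zero. In each of $L$ rounds, every unit does the following.

1. From its state it chooses a $w$-bit write address, a $w$-bit read address, and a message of $w$ integers in $[0,2^w)$.
2. It receives the coordinatewise maximum and the coordinatewise *rounded* sum of the messages written to its read address in this round. Both are zero if there are no such messages.
3. It computes a new state from its old state and what it received.

These local rules are arbitrary functions. They may depend on the unit, the round and a shared random seed.

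A *rounding rule* takes a round, an address, a coordinate and the list of writers with their integers. It returns an integer within a factor $1\pm1/w$ of the true sum. A performance guarantee must hold under every rounding rule. This requires nothing of a network that ignores its rounded sums, which we call *max-only*.

**Definition 2.2 (reasoner).** A reasoner is a network that produces a text $\tau\in\{0,1\}^R$, whose last bit is its answer. Every unit and address has a time in $\{0,\dots,R\}$. A unit of time $t$ reads only addresses of time at most $t$ and writes only to addresses of time at least $t$. Its rules may depend arbitrarily on $\tau_1,\dots,\tau_t$.

After position $t$, a fixed schedule extends the text in one of two ways:

- *Generation* appends the lowest bit of the final state of a designated unit of time at most $t$.
- *Pooling* appends the exact sum, in $2w$ bits, of the final states of a designated set of units of time at most $t$.

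We let $P$ be one plus the total number of pooled bits. An *assisted* reasoner has no pooling. Instead, some scheduled positions are written by a helper, who sees the documents and the text so far but not the seed.

Evaluating units in order of time, and then of round, determines the text. Any computation on the text itself is free. Appendix C explains how standard layers fit this definition.

For a fixed string $\tau$, let $\mathcal N_\tau$ be the network whose rules are set according to $\tau$. An unassisted reasoner produces $\tau$ exactly when the generated bits and pooled sums of $\mathcal N_\tau$ agree with $\tau$.

**Lemma 2.3** (Appendix A). *For every reasoner there are a random rounding rule and a max-only reasoner of width $O(w^4)$, with the same $s,L,R,P$, that satisfy the following. On every input and with every helper, the two reasoners have the same states and text with probability at least $1-1/n$.*

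### 2.2 Random Restrictions

A $p$-random restriction independently leaves each Boolean variable free with probability $p$, and otherwise fixes it uniformly.

**Lemma 2.4** (Håstad, 2014, Lemma 3.8). *Take at most $M$ CNFs or DNFs of width at most $k$, where $k\ge\log(2M)$. After a $p$-random restriction, the following holds except with probability $M(24pk)^t$. There is a decision tree of depth at most $t$ such that, at each leaf, every one of the formulas has a decision tree of depth at most $k$.*

### 2.3 Document Similarity Problems

Let $q$ be a power of two. Our documents choose one word from each of $m$ groups of $q$ words. A document is thus a string in $[q]^m$, the dimension is $\ell=qm$, and cosine similarity is the fraction of agreeing positions.

An *$\alpha$-pair* $(v,v')$ is sampled independently across positions. At each position $v$ is uniform, and $v'$ equals it with probability $\alpha$ and is otherwise uniform among the other symbols. Both documents are marginally uniform.

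**Definition 2.5 (planted pair problem).** A *null* input consists of $n$ independent uniform documents. A *planted* input is obtained by replacing the documents at two random distinct indices with an $\alpha$-pair. The *advantage* of a reasoner is the minimum, over rounding rules, of
$$\Pr_{\rm null}[\text{answer is no}]-\Pr_{\rm planted}[\text{answer is no}].$$
For an assisted reasoner, the first term uses a fixed honest helper, and we also minimize over the helper in the second term.

In the *query version*, the documents are null and a query arrives afterwards. The query is either independent of them or forms an $\alpha$-pair with a random one of them.

For $1<r\le2$, call the $\alpha$-pair *$r$-mixing* if all $f,g:[q]^m\to[0,1]$ satisfy
$$\mathbb E[f(v)g(v')]\le(\mathbb Ef\cdot\mathbb Eg)^{1/r}.$$

**Lemma 2.6** (Appendix B).

*(a) For $q=2$ and $0<\rho\le1$, the $\frac{1+\rho}2$-pair is $(1+\rho)$-mixing.*

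*(b) For fixed $1<r\le2$ and $a\ge0$, the $(a/q)$-pair is $r$-mixing for all sufficiently large $q$ and every $m$.*

## 3 Hardness of Document Similarity

Throughout this section the planted pair is $r$-mixing, and $b$ is any integer with $1\le b\le n$.

**Theorem 3.1.** *Every reasoner has advantage at most*
$$2\sqrt{2P/b}+K\left(\frac{Rb}{n}+s\left(\frac bn\right)^{2/r}\right).$$

**Theorem 3.2.** *Every assisted reasoner has advantage at most $K(R/n+s/n^{2/r})$.*

**Theorem 3.3.** *In the query version, suppose an algorithm receives the query, the seed and the text, and adaptively reads $T$ final states. Its advantage is at most*
$$\sqrt{2P/b}+K\left(\frac{Rb}{n}+\left(\frac{Tb\,s^{r-1}}n\right)^{1/r}\right).$$

By Lemma 2.3 we may assume that the reasoner is max-only, at a cost of $2/n$ in advantage. We prove each bound for every fixed seed and then average.

Fix a balanced binary tree whose leaves are the units. For each round, address and vertex of this tree, define a *node*. Its value is the coordinatewise maximum of the messages written to that address, in that round, by the units below that vertex. A *register* is a node, or the state of a unit at the start or after some round.

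Each register has at most $w^2$ bits. A leaf node is a function of one state, and an inner node is a function of its two children. A new state is a function of the old state and the root node at its read address.

### 3.1 Few Registers Notice an Edit

Let $x$ be a null input. A *random edit* $(u,I,i)$ consists of an independent null input $u$, a uniform set $I\subseteq[n]$ of size $b$, and a uniform index $i\in I$. For $z\in\{0,1\}^I$, obtain $x[z]$ from $x$ by replacing $x_h$ with $u_h$ whenever $z_h=1$. These inputs, indexed by $z$, are the corners of the edit's *cube*.

**Lemma 3.4.** *Let $\tau(\cdot)$ be any map from inputs to $\{0,1\}^R$. There is a number $\pi=w^{O(L)}b/n$ and an event Good, depending on $x$, the edit and auxiliary coins, such that:*

*(a) $\Pr[\text{not Good}]\le R\pi$;*

*(b) for every $x$ and every register $g$ of $\mathcal N_{\tau(x)}$,*
$$\Pr[\text{Good, and } g\text{ is not constant on the cube}\mid x]\le\pi.$$

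*Proof.* **Circuits.** We first write each $\mathcal N_\tau$ as an AND/OR circuit with negations, following Stockmeyer and Vishkin (1984). Use an indicator gate for each possible state of each unit in each round. The statement that a coordinate of a node is at least a given positive integer is an OR of these indicators. The indicator of a new state is an OR over the old states and received vectors that lead to it. Each term is an AND of one old indicator and at most $2w$ such statements or their negations.

Two more layers compute every bit of every register. The circuit has depth $\Delta=O(L)$ and size at most $M=2^{O(w^2)}$, where $M\ge n$. Set
$$k=\lceil\log(2M)\rceil,\qquad p_0=\frac1{192k},\qquad p=p_0^\Delta,\qquad t=R+k.$$
If $b>pn/2$, take $\pi=2b/(pn)>1$ and there is nothing to prove.

**One restriction for all texts.** Let $S$ contain each index independently with probability $p$. Give each $h\in S$ a Boolean variable that selects between $x_h$ and $u_h$, and fix the other documents as in $x$. We claim that, with probability at least $1-2^{-t}$,

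> $(\ast)$ for every $\tau$ there is a decision tree $\mathcal T_\tau$ on these variables, of depth at most $2^\Delta t$, at each of whose leaves every gate of $\mathcal N_\tau$ has a decision tree of depth at most $k$.

Condition on the pairs $\{x_h,u_h\}$, each listed in random order. Each circuit becomes a circuit on $n$ selector variables, and $x$ is a uniform assignment to them. Fixing the variables outside $S$ is then a $p$-random restriction. Perform it in $\Delta$ stages of rate $p_0$, and put $t_j=2^{j-1}t$.

Suppose that before stage $j$ every $\tau$ has a tree of depth at most $t_1+\dots+t_{j-1}<t_j$ that handles the gates below layer $j$. At each leaf, the gates of layer $j$ are CNFs or DNFs of width $k$. Apply Lemma 2.4 with depth $t_j$ at every leaf of every tree. The probability of any failure is at most
$$2^R\,2^{t_j}M\,8^{-t_j}=2^RM4^{-t_j}.$$
If none fails, restrict the old trees and attach the new ones at the surviving leaves. The total failure probability is at most $2^R\cdot2M\cdot4^{-t}\le2^{-t}$. This proves the claim.

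**Choosing the edit.** If $|S|\ge pn/2$, sample $I$ uniformly inside $S$. Otherwise sample it inside $[n]$. By symmetry $I$ is uniform, and it is independent of $(x,u)$.

Let Good be the event that $(\ast)$ holds, that $|S|\ge pn/2$, and that $I$ avoids the variables queried by $\mathcal T_{\tau(x)}$ on $x$. By Chebyshev's inequality and a union bound,
$$\Pr[\text{not Good}]\le 2^{-t}+\frac4{pn}+2^\Delta t\cdot\frac{2b}{pn}.$$
Since $2^{-t}\le1/n$ and $t\le R(k+1)$, this gives (a).

On Good, the whole cube reaches one leaf of $\mathcal T_{\tau(x)}$. At that leaf, the trees for the bits of $g$ query at most $w^2k$ variables on $x$. These variables depend only on $(x,u,S)$. If $I$ avoids them, then $g$ is constant on the cube. The probability that $I$ meets them is at most $2w^2kb/(pn)$, which gives (b). ∎

Call $x$ *calm* for the cube if every generated bit of $\mathcal N_{\tau(x)}$ is constant on the cube. By Lemma 3.4,
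$$\Pr[x\text{ is not calm}]\le2R\pi.\tag{1}$$

### 3.2 Two Correlated Edits Rarely Meet

Draw an $\alpha$-pair $(v,v')$ independently of $x$. Then draw two edits $(u,I,i)$ and $(u',J,j)$ independently, conditioned on $u_i=v$ and $u'_j=v'$. Each is marginally a random edit.

Suppose an event $F$ depends only on $x$, the first edit and private coins, and $F'$ depends likewise on the second edit. Applying mixing to $\Pr[F\mid x,v]$ and $\Pr[F'\mid x,v']$ gives
$$\Pr[F\cap F'\mid x]\le\big(\Pr[F\mid x]\Pr[F'\mid x]\big)^{1/r}.\tag{2}$$

Let $y$ be a corner of the first cube, chosen using only $x$, the first edit and private coins. Choose $y'$ likewise in the second cube. If $I\cap J=\varnothing$, let $y''$ be the input with both sets of changes.

A register $g$ is *left* if $g(y')=g(x)$ and $g(y'')=g(y)$. It is *right* if $g(y)=g(x)$ and $g(y'')=g(y')$. It is *clean* if it is left or right. A clean register satisfies
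$$g(y'')=g(y)+g(y')-g(x).\tag{3}$$

**Lemma 3.5.** *Except with probability*
$$\kappa:=2R\pi+b^2/n+O(Ls\log s)\,\pi^{2/r},$$
*the sets $I,J$ are disjoint and every register of $\mathcal N_{\tau(x)}$ is clean.*

*Proof.* The sets intersect with probability at most $b^2/n$. Say that $y$ *changes* $g$ if $g(y)\ne g(x)$, and similarly for $y'$. A *collision* is one of the following events, or the same event with $y$ and $y'$ exchanged.

1. At some inner node, $y$ changes the first child and $y'$ changes the second.
2. In some round, $y'$ changes the root at an address $a$, and some unit whose incoming state is changed by $y$ reads $a$ on input $x$ or on input $y$.

**Without collisions, all registers are clean.** We use induction. Note that a clean register not changed by $y'$ is left, and that no clean register is changed by both $y$ and $y'$.

Initial states are clean because $I\cap J=\varnothing$. A leaf node is a function of one clean state, so it is clean. At an inner node without a collision, one of $y,y'$ changes neither child. The children are then both left or both right, and so is the node.

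Now consider a state update. If neither input changes the old state, it is the same on all four inputs, and the new state is a function of one clean root. Otherwise, say $y$ changes the old state. The unit then has one state and read address on $x,y'$, and one state and read address on $y,y''$. Since there is no collision, $y'$ changes neither of the roots at these addresses. Both roots are therefore left, and so is the new state.

**Collisions are unlikely.** Both edits are Good except with probability $2R\pi$. Fix $x$. Each possible collision $\omega$, indexed by a node and an order of the two edits, is the intersection of an event about the first edit and an event about the second. Intersect each event with Good for its own edit, and write their probabilities as $a_\omega\pi$ and $a'_\omega\pi$.

One of the two events says that a fixed register changes, so $\min(a_\omega,a'_\omega)\le1$ by Lemma 3.4. Since $1/2\le1/r\le1$,
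$$(a_\omega a'_\omega)^{1/r}\le\sqrt{a_\omega a'_\omega}+a_\omega a'_\omega\le2(a_\omega+a'_\omega).$$

The expected number of states changed by an edit, counted only on Good, is $O(Ls\pi)$. Every changed node lies above a changed state, at that state's old or new write address. Each changed state therefore accounts for $O(\log s)$ changed nodes and two read addresses. Hence $\sum_\omega(a_\omega+a'_\omega)=O(Ls\log s)$. By (2), the probability that both edits are Good and a collision occurs is $O(Ls\log s)\pi^{2/r}$. ∎

Since $s\ge n$, we have $b^2/n\le s(b/n)^{2/r}$. Consequently
$$\kappa\le K\big(Rb/n+s(b/n)^{2/r}\big).\tag{4}$$

*Proof of Theorem 3.2.* Fix the honest helper's coins, and let $\tau(x)$ be the resulting text. Take $b=1$. Let $y$ replace $x_i$ by $v$, and let $y'$ replace $x_j$ by $v'$. Conditioned on $i\ne j$, the input $x$ is null and $y''$ is planted.

Given $y''$, a dishonest helper samples $x$ from its conditional distribution and behaves as the honest helper would on $x$. This strategy does not use the seed.

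By (1) and Lemma 3.5, except with probability $O(R\pi+\kappa)$, the generated bits of $\mathcal N_{\tau(x)}$ agree on $x,y,y'$ and come from clean registers. They then agree on $y''$ too. By induction on positions, the conversation on $y''$ is $\tau(x)$, including its answer. Now apply (4). ∎

### 3.3 Repairing Exact Sums

From now on there is no helper, and $\tau(x)$ is the text produced on $x$. Given an edit $(u,I,i)$, define, for $a\in\{0,1\}$,
$$C_a(x)=\{z\in\{0,1\}^I: z_i=a,\ \tau(x[z])=\tau(x)\},\qquad \varphi(x)=\min\left(1,\frac{|C_1(x)|}{|C_0(x)|}\right).$$
The set $C_0(x)$ always contains the zero vector.

The *repair* succeeds with probability $\varphi(x)$, and then returns $y=x[z]$ for a uniform $z\in C_1(x)$. Otherwise it returns $y=x$. On success, $y_i=u_i$ and $\tau(y)=\tau(x)$.

**Lemma 3.6.** *The repair fails with probability at most $\delta:=\sqrt{2P/b}+2R\pi$. Restricted to success, the law of $(x,y,I,i)$ is symmetric in $x$ and $y$.*

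*Proof.* Condition on $I$, on the documents outside $I$, and on the randomly ordered pairs $\{x_h,u_h\}$ for $h\in I$. This fixes the cube, and $x$ is a uniform corner $Z\in\{0,1\}^I$.

Suppose a text occurs at $c_0$ corners with $Z_i=0$ and at $c_1$ corners with $Z_i=1$. The repair moves between any two of these corners on opposite sides with probability $1/\max(c_0,c_1)$, in either direction. This proves symmetry. This text contributes $2^{-b}|c_0-c_1|$ to the failure probability.

Two calm corners with the same pooled sums have the same text. Otherwise their first difference would be a generated bit. That bit is computed by the same function at both corners, since the preceding text is the same, and this function is constant on the cube.

Label each calm corner by its text, and every other corner by $\bot$. Corners with the same text are either all calm or all not calm. The label $\Lambda$ takes at most $2^{P-1}+1\le2^P$ values. Since the bits of $Z$ are independent, their mutual informations with $\Lambda$ sum to at most $P$. Pinsker's and Jensen's inequalities give
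$$\mathbb E_i\sum_\lambda\big|\Pr[\Lambda=\lambda,Z_i=0]-\Pr[\Lambda=\lambda,Z_i=1]\big|\le\sqrt{2P/b}.$$
This bounds the failures at calm corners, and (1) bounds the rest. ∎

*Proof of Theorem 3.1.* Take the two correlated edits of Section 3.2, and let $y$ be the repair of $x$ along the first. Define $C'_0,C'_1,\varphi'$ as above, using the second edit $(u',J,j)$. Let $G$ be the event that the repair succeeds and $I\cap J=\varnothing$. Then
$$\Pr[\text{not }G]\le\delta+\kappa,\qquad \mathbb E\,\varphi'(x)\ge1-\delta.\tag{5}$$

**The second edit can still be repaired at $y$.** We cannot apply Lemma 3.6 at $y$, because $u'_j$ is correlated with $y_i$. We compare $y$ with $x$ instead. On $G$, define
$$e_1=\frac{|C'_1(x)\setminus C'_1(y)|}{|C'_1(x)|},\qquad e_0=\frac{|C'_0(y)\setminus C'_0(x)|}{|C'_0(y)|},$$
with $e_1=0$ if $C'_1(x)$ is empty.

Apply Lemma 3.5 with $y'$ given by a uniform $z\in C'_1(x)$, or with $y'=x$ if that set is empty. The inputs $x,y,y'$ have the same text. If all registers are clean, (3) shows that $\mathcal N_{\tau(x)}$ has the same generated bits and pooled sums on $y''$ as on these three inputs. Thus $\tau(y'')=\tau(y)$, which means $z\in C'_1(y)$. Hence $\mathbb E[\mathbf 1_Ge_1]\le\kappa$.

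The same argument with a uniform $z\in C'_0(x)$ gives
$$\mathbb E\left[\mathbf 1_G\,\frac{|C'_0(x)\setminus C'_0(y)|}{|C'_0(x)|}\right]\le\kappa.$$
This expression does not involve $u'_j$, and the rest of the second edit is independent of $(x,y,I,i)$ and of success. By the symmetry in Lemma 3.6 we may exchange $x$ and $y$. So $\mathbb E[\mathbf 1_Ge_0]\le\kappa$.

On $G$ we have $|C'_1(y)|\ge(1-e_1)|C'_1(x)|$ and $|C'_0(x)|\ge(1-e_0)|C'_0(y)|$. Therefore $\varphi'(y)\ge\varphi'(x)-e_0-e_1$, and (5) yields
$$\mathbb E[\mathbf 1_G\,\varphi'(y)]\ge1-2\delta-3\kappa.\tag{6}$$

**Passing to the planted distribution.** Consider an ideal experiment in which $y$ is null and $i$ is uniform. The second edit is independent of these, except that $(y_i,u'_j)$ is an $\alpha$-pair.

By the symmetry in Lemma 3.6, the actual law of $(y,i)$, restricted to success, is pointwise at most its ideal law. In both experiments the second edit has the same conditional law given $(y,i)$. Also, $G$ implies $i\notin J$. So (6) shows that $\mathbb E\,\varphi'(y)\ge1-2\delta-3\kappa$ in the ideal experiment conditioned on $i\notin J$.

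Work in this conditioned experiment, and obtain $y^*$ from $y$ by replacing $y_j$ with $u'_j$. Then $y$ is null and $y^*$ is planted. Condition on everything except which member of each pair $\{y_h,u'_h\}$, for $h\in J\setminus\{j\}$, is used by $y$. Now $y$ is uniform on one half of a fixed cube, and $y^*$ is uniform on the other half.

Suppose a text occurs $c_0$ times in the first half and $c_1$ times in the second. The sum of $\varphi'$ over its occurrences in the first half is $\min(c_0,c_1)\le c_1$. Summing over the texts that answer no,
$$\Pr[\text{no on }y^*]\ \ge\ \mathbb E[\mathbf 1_{\text{no on }y}\,\varphi'(y)]\ \ge\ \Pr[\text{no on }y]-2\delta-3\kappa.$$
The theorem follows from (4). ∎

*Proof of Theorem 3.3.* Let $y$ be the repair of $x$ along the first edit, and use $v'$ as the query. The pair $(x,v')$ is null. By Lemma 3.6, the law of $(y,v')$ restricted to success is pointwise at most the planted law.

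The texts on $x$ and $y$ are equal. The answers can therefore differ only if, on $(x,v')$, the algorithm reads a state changed by $y$. Given $x$, let $p_h$ be the probability that it reads unit $h$, so that $\sum_hp_h\le T$. By (2), Lemma 3.4 and concavity, the probability that Good holds and such a read occurs is at most
$$\sum_{h=1}^s(\pi p_h)^{1/r}\le(\pi Ts^{r-1})^{1/r}.$$
The advantage is thus at most $\delta+R\pi+(\pi Ts^{r-1})^{1/r}$. ∎

**Corollary 3.7.** *Theorems 1.1, 1.2 and 1.3 hold for success probability $3/4$.*

*Proof.* Choose $r>1$ with $2/r>2-\varepsilon$. For Theorem 1.3, also require $r-1\le\varepsilon/(2C)$. Take $\alpha=0$ for $\mathsf{OV}$ and $\gamma$-$\mathsf{LSD}$, and $\alpha=4\gamma/q$ for $\gamma$-$\mathsf{MSD}$. Choose a constant $q$ by Lemma 2.6, and let $m=\lceil12q\ln n\rceil$. Then $\ell=O(\log n)$.

Two independent documents are orthogonal with probability at most $n^{-12}$. By the Chernoff bound, their similarity is at least $2/q$ with probability at most $n^{-4}$. A planted pair is orthogonal in the first case, and has similarity above $2\gamma/q$ with probability $1-o(1)$ in the second.

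Solving any of the tasks therefore gives advantage at least $1/2-o(1)$. For the search tasks, we check the returned pair with $O(1)$ further units and rounds. Now apply Theorem 3.2, and apply Theorems 3.1 and 3.3 with $b=200P$. ∎

For $q=2$ and correlation $\rho$, Theorem 3.1 gives work $n^{2/(1+\rho)-o(1)}$ for compact reasoners of length $n^{1-\Omega(1)}$. This is the exponent of the hashing method of Dubiner (2010). For small $\rho$ and large enough dimension, fast matrix multiplication beats it (Valiant, 2015). Some restriction on the model is therefore necessary in Theorem 3.1.

## 4 Representational Strength of Transformers and Long Conversations

Both results below hold for all documents in $[q]^m$, with $\ell=O(\log n)$. The first adapts the construction of Alman and Yu (2025). We mask each token from itself, since a document always has similarity one with itself.

**Theorem 4.1.** *One attention head, with a start token and an output MLP, decides whether some pair has similarity above a given threshold, or below it. As a reasoner it has $s=O(n^2)$, $L=O(1)$, $w=\mathrm{polylog}(n)$ and $R=P=1$.*

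*Proof.* We may take the threshold $\theta$ to be halfway between two consecutive multiples of $1/m$. Put $\beta=2m\ln(10n)$. Token $i$ gives document $j\ne i$ the score $\beta\,\mathrm{sim}(x_i,x_j)$, and gives the start token the score $\beta\theta$. Documents have value $1$ and the start token has value $0$.

A document above the threshold has at least $10n$ times the weight of the start token. A document below it has at most $1/(10n)$ times that weight. The output at $i$ is therefore at least $0.9$ if $i$ has a partner, and at most $0.1$ otherwise. Rounding preserves a constant gap, and a maximum over $i$ gives the answer. Negating $\beta$ detects dissimilar pairs. As a reasoner, the head uses one unit per pair. ∎

The second result implements the Merlin–Arthur protocol of Williams (2016). One additional message removes its need for exact sums.

**Theorem 4.2.** *An assisted reasoner with $s=O(n)$, $L=O(1)$, $w=O(\log n)$ and $R=O(n\log^2n)$ verifies that no such pair exists. It always accepts a true claim from the honest helper, and accepts a false claim with probability at most $1/10$.*

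*Proof.* View the documents as vectors in $\{0,1\}^\ell$. Work in a prime field of size between $10nm$ and $20nm$. Let $\psi$ be the polynomial of degree at most $m$ that indicates the forbidden inner products in $\{0,\dots,m\}$. Let $\Gamma$ be the vector of polynomials of degree below $n$ with $\Gamma(i)=x_i$. The polynomial
$$F(z)=\sum_{j=1}^n\psi(\langle\Gamma(z),x_j\rangle)$$
has degree below $nm$. There is no forbidden pair exactly when $F(i)=\psi(m)$ for all $i\le n$.

The helper writes claimed values of $F(1),\dots,F(nm)$. The reasoner then writes a random field element $z$. By Lagrange interpolation, $\Gamma(z)$ is a sum with one term per document, and so is $F(z)$. The helper writes all partial sums of both.

A unit holding $x_j$ checks the $j$th increments, and one maximum collects the results. Using the text alone, the reasoner also checks that the first $n$ claimed values equal $\psi(m)$, and that the interpolant of all claimed values equals $F(z)$ at $z$. If the claim is false, this interpolant differs from $F$, so they agree at fewer than $nm$ points. The text contains $O(n\ell)$ field elements. ∎

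## A Proof of Lemma 2.3

We use the estimator of Cohen (1997). For each round, address, coordinate and unit $h$, draw independent exponential variables $E_{h,1},\dots,E_{h,H}$ of rate one, where $H$ is a large constant times $w^3$.

Suppose the writers contribute integers $a_h$ with sum $A>0$. Each $\min_hE_{h,t}/a_h$ is exponential with rate $A$. By the Chernoff bound,
$$\widehat A=\frac{H}{\sum_{t=1}^H\min_h(E_{h,t}/a_h)}$$
is within a factor $1\pm1/(2w)$ of $A$, except with probability $2^{-3w}$. Since $A$ is an integer, rounding $\widehat A$ to the nearest integer at most doubles its error. Our rounding rule returns this integer when it is within tolerance, and otherwise returns $A$.

Evaluate the addresses in order of time and round. The contributions to an address are determined before its variables are used, so the error bound holds conditionally at every step. There are at most $sLw\le2^{2w}$ nonzero sums. The rule thus always returns the estimate, except with probability $2^{-w}\le1/n$.

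The max-only reasoner includes the exponential variables in its seed. For each coordinate and each $t$, a writer sends the rank of $a_h/E_{h,t}$ among the at most $s2^w$ possible values of this ratio, with rank zero for zero. From the maximum rank, the reader recovers the maximum ratio exactly, and hence computes $\widehat A$. Width $O(w^4)$ suffices. ∎

## B Proof of Lemma 2.6

It suffices to prove $\mathbb E[f(v)g(v')]\le\|f\|_r\|g\|_r$, since $\|f\|_r\le(\mathbb Ef)^{1/r}$ when $0\le f\le1$. Part (a) is then the two-function hypercontractivity theorem (O'Donnell, 2014, Chapters 9 and 10).

For (b), first take $m=1$. Conditional expectation is the operator
$$Uf=\mathbb Ef+\lambda(f-\mathbb Ef),\qquad \lambda=\frac{a-1}{q-1}.$$
Put $r'=r/(r-1)\ge2$. Normalize $f\ge0$ to have mean one, and let $\sigma^2$ be its variance. Then $f\le q$ and $0\le Uf\le a+2$. Taylor's theorem gives
$$\mathbb E(Uf)^{r'}\le1+\tfrac{r'(r'-1)}2(a+2)^{r'-2}\lambda^2\sigma^2,\qquad \mathbb Ef^r\ge1+\tfrac{r(r-1)}2q^{r-2}\sigma^2.$$
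Since $\lambda^2=O(q^{-2})$, for large $q$ we obtain
$$\mathbb E(Uf)^{r'}\le\mathbb Ef^r\le(\mathbb Ef^r)^{r'/r}.$$
Thus $\|Uf\|_{r'}\le\|f\|_r$. Because $r\le r'$, Minkowski's inequality extends this to $U^{\otimes m}$. Hölder's inequality finishes the proof. ∎

## C Subquadratic Layers as Reasoners

Numbers are stored in fixed point, and a signed sum is split into its positive and negative parts. Each construction below takes $O(1)$ rounds. The width is polynomial in $\log n$ and in the layer's dimension, precision and rank or bucket size.

**MLPs and normalization.** These are local rules.

**Sparse or full attention.** Use one unit for each attended pair. It reads the query and key, and writes to the query's address. A maximum normalizes the scores, and two sums give the output. The index of the key may be computed from the query's state.

**Hashing attention.** Use the hash value as the address. Bucket averaging, as in Liu et al. (2025), is a ratio of two sums. Buckets of size $n^{o(1)}$ can also be read exactly using maxima alone. Each writer puts its record in $O(\log n)$ random coordinates of its message. With high probability, every record is alone in one of them.

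**Low-rank and linear attention.** Without a causal mask, a layer of rank $n^{o(1)}$ uses $n^{o(1)}$ global sums, which can be pooled exactly. Hence Theorem 1.1 covers constant-depth encoders that combine such layers with small hash buckets or small fixed windows, with no rounding assumption at all.

**Causal masks.** Tag each address with a dyadic interval of positions. A token writes to the $O(\log n)$ intervals containing it and reads the $O(\log n)$ intervals that partition its prefix.

**Selective state space layers.** A Mamba-style channel computes $h_t=e^{-a_t}h_{t-1}+c_t$, where $a_t\ge0$ and $c_t$ are computed locally. First sum the $a_t$ over dyadic intervals. Any $A(j,t)=a_{j+1}+\dots+a_t$ is a sum of $O(\log n)$ of these values. Next, for each dyadic interval $D$ with right endpoint $d$, compute
$$H_D=\sum_{j\in D}e^{-A(j,d)}c_j.$$
Finally, $h_t=\sum_De^{-A(d,t)}H_D$, where $D$ ranges over the dyadic partition of $[1,t]$. This takes $n\,\mathrm{polylog}(n)$ units.

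**Decoding.** Give each generated token its own units, with time equal to the length of the text so far. Once the text is fixed, each layer reads only earlier layers. The depth $L$ is therefore proportional to the number of layers, however many tokens are generated.
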